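# Noise-Independent Adaptive Observer for a Class of Threshold-Switched Systems Using Switching Instants Only

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note asks how far the noise-dependent error bound of Liu, Zhang, Liu, and Buss for systems with switched unknown parameters can be reduced. We consider autonomous piecewise affine plants of order $n\ge2$ with $m$ unknown parameters per mode. There are at least three modes, the mode changes when the output crosses a known threshold, and the switching signal is measured. Under a necessary identifiability condition and a checkable nonresonance condition, the noise term can be removed. Without disturbances, and for almost every initial state whose trajectory crosses the thresholds transversally, the switching instants alone determine the state and all parameters after $4m+2n-1$ round trips through the modes. Small disturbances and timing errors cause a proportional parameter error. The proof shows, by Ax's theorem, that the dwell times and the states at switching instants are algebraically independent. Lower bounds show that the noise term can return if the thresholds are unknown, if there are only two modes, if the initial state is exceptional, or if nonresonance fails. Both conditions on the plant are verified for the chaotic oscillator used by Liu et al.

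## I. Introduction

Adaptive observers reconstruct the state of a plant together with its unknown parameters. Classical designs such as [2] assume that the parameters are constant. Liu, Zhang, Liu, and Buss [1] treated parameters that jump among $s$ unknown vectors according to a measured switching signal. They append the states at switching instants (SASI) to the parameter vector and separate the two by dynamic regressor extension and mixing. Under persistent excitation, their errors reach a residual set that grows with the noise bound $v_0$ and the disturbance bound $\omega_0$. Other work on switched parameters has weakened the excitation requirement [3], [4] and covered autonomous plants [5]. All of these estimators rely on measured amplitudes.

The example in [1] suggests that more is possible. It is a Chua oscillator whose mode changes when the output crosses $\pm1$, and the observer receives the true switching signal even in the noisy simulation. Every switching instant is then an error-free sample of the output. It is not clear that these samples determine the plant. There is no input, all instants depend on one initial state, and a periodic orbit supplies only finitely many distinct dwell times.

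To our knowledge, earlier results do not settle this question. State reconstruction from binary sensors [6] assumes known linear dynamics. Sontag's theorem on generic experiments [7] requires freely chosen samples. Interval embeddings [8], [9] recover an attractor up to a change of coordinates, rather than the parameters of a given model. Parameter identifiability of signals sampled by comparators is studied in [10]. In our problem, each crossing also changes the unknown dynamics.

Our main contribution is a global uniqueness theorem for autonomous piecewise affine plants with at least two known thresholds. If the plant is identifiable and nonresonant, then almost every undisturbed trajectory that makes enough transversal round trips is determined by finitely many switching instants. The resulting observer is exact in finite time for noise of any size. The competing parameters are arbitrary, and the conditions on the true parameters can be checked for a given plant. We also prove lower bounds showing that the order $v_0+\omega_0$ in [1] cannot be improved in general when the threshold values are not used.

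The main tool is Ax's theorem [11]. The idea that Schanuel-type inequalities force exponential polynomials with common zeros to share a factor appears, conditionally on Schanuel's conjecture, in [12], [13]. Our counting of transcendence degrees follows the predimension method used in [14], and factorization of exponential sums goes back to Ritt [15]. The new ingredient is the algebraic independence of all dwell times and SASI. No conjecture is assumed.

Sec. II states the problem. Sec. III contains the observer, its robustness, and the lower bounds. Sec. IV treats the oscillator of [1], and Sec. V concludes.

## II. Problem Formulation and Preliminaries

Consider the system of [1] with a known constant input $u$ and an affine regressor:
$$
\dot x=Ax+Bu+\Psi(y)\theta^*_{\sigma(t)}+\omega,\qquad y=Cx,\qquad \bar y=y+v, \tag{1}
$$
where $\Psi(y)=\Psi_0+y\Psi_1$. Here $x\in\mathbb R^n$ with $n\ge2$, $y\in\mathbb R$, $\|\omega\|\le\omega_0$, and $|v|\le v_0$. The matrices are known and $\theta_1^*,\dots,\theta_s^*\in\mathbb R^m$ are unknown.

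The switching is generated by known thresholds $-\infty=\ell_0<\ell_1<\dots<\ell_s=\infty$:
$$
\sigma(t)=i\quad\text{when}\quad \ell_{i-1}<y(t)<\ell_i .
$$
Unless stated otherwise, $s\ge3$ and $\omega=0$. Mode $i$ then reads
$$
\dot x=A_ix+b_i,\qquad A_i=A+\Psi_1\theta_i^*C,\qquad b_i=Bu+\Psi_0\theta_i^* .
$$

We consider *transversal* trajectories. Such a trajectory starts off the thresholds and meets them at instants $t_0<t_1<\cdots$ without finite accumulation. At each of these instants, the two adjacent vector fields give nonzero values of $\dot y$ with the same sign.

Interval $k$ is $[t_{k-1},t_k]$. Its mode is $i_k$ and its dwell time is $T_k=t_k-t_{k-1}$. The SASI are $x_k=x(t_k)$. The level $h_k=Cx_k$ can be read from $\sigma$.

Interval $k$ is a *passage* if $h_{k-1}\ne h_k$. It is a *proper visit* to mode $i_k$ if it is a passage or directly follows one. A round trip between modes $1$ and $s$ gives every mode a proper visit.

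The task is to recover $x$ and all $\theta_i^*$ from $\sigma$ and $\bar y$ with an error that does not depend on $v_0$.

**Assumption 1 (Identifiability).** The pair $(C,A)$ is observable, and the equations $Ad+\Psi_0\delta=0$, $Cd=0$, $\Psi_1\delta=0$ imply $d=0$ and $\delta=0$.

This is necessary for exact recovery even without noise. Indeed, a nonzero solution $(d,\delta)$ gives the same output for the state $x+d$ and the parameters $\theta_i^*+\delta$.

**Assumption 2 (Nonresonance).** Let $S_i=\{0\}\cup\operatorname{spec}A_i$.

- (a) The $n$ eigenvalues of each $A_i$ are linearly independent over $\mathbb Q$.
- (b) The equilibrium $x_i^e=-A_i^{-1}b_i$ has output $y_i^e\notin\{\ell_{i-1},\ell_i\}$.
- (c) $S_{i+1}\neq cS_i+\rho$ for all $c\in\mathbb R$, $\rho\in\mathbb C$, and $i<s$.

By (a), the eigenvalues are simple and nonzero. Conditions (a) and (c) exclude only a null set of tuples of characteristic polynomials. They do exclude adjacent modes that differ only in their offsets.

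Fix a mode sequence $i_1,\dots,i_K$ and an open ball $U\subset\{Cx=h_0\}$ of points $x_0$ that generate it transversally. The functions $T_k$ and $x_k$ are analytic on $U$, and each map $x_0\mapsto x_k$ is a local diffeomorphism of hyperplanes. The *coordinates* of $x_k$ are $n-1$ affine coordinates in its hyperplane.

Let $\mathcal O$ be the ring of complex-valued real-analytic functions on $U$. All function fields below contain $\mathbb C$ and lie in the fraction field of $\mathcal O$.

**Ax's theorem** [11, Theorem 3]. *If $f_1,\dots,f_p\in\mathcal O$ are linearly independent over $\mathbb Q$ modulo constants, and their Jacobian has generic rank $J$, then*
$$
\operatorname{trdeg}_{\mathbb C}\mathbb C(f_1,\dots,f_p,e^{f_1},\dots,e^{f_p})\ge p+J .
$$

For any $j$, choose $n-1-J$ coordinates of $x_j$ whose differentials are independent modulo those of the $f_i$. These coordinates are algebraically independent over the field above. Hence
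$$
\operatorname{trdeg}_{\mathbb C(x_j)}\mathbb C(x_j,f_1,\dots,f_p,e^{f_1},\dots,e^{f_p})\ge p. \tag{2}
$$

## III. Main Results

We first express the information in the switching instants as a system of equations. We then prove that the SASI and dwell times satisfy no algebraic relation, and deduce that the equations have one solution. Robustness and lower bounds follow.

### A. Derivation of the Timing Equations

For a candidate $q=(\theta_1,\dots,\theta_s,\xi)\in\mathbb R^{sm+n}$, let $z(t;q)$ solve
$$
\dot z=Az+Bu+\Psi(Cz)\theta_{\sigma(t)},\qquad z(t_0)=\xi, \tag{3}
$$
with the measured signal $\sigma$. The true value $q^*=(\theta_1^*,\dots,\theta_s^*,x_0)$ satisfies the timing equations
$$
H_K(q):=\big(Cz(t_k;q)-h_k\big)_{k=0}^K=0. \tag{4}
$$
They do not involve $\bar y$.

Let $i=i_k$, and let $\Pi_\lambda$ be the spectral projections of $A_i$. On interval $k$,
$$
g_k(\tau):=y(t_{k-1}+\tau)-h_k=\sum_{\lambda\in S_i}a_{k,\lambda}e^{\lambda\tau},\qquad g_k(T_k)=0, \tag{5}
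$$
where
$$
a_{k,0}=y_i^e-h_k\ne0,\qquad a_{k,\lambda}=C\Pi_\lambda(x_{k-1}-x_i^e)\quad(\lambda\neq0).
$$

The pair $(C,A_i)$ is observable. Thus the rows $C\Pi_\lambda$ form a basis of left eigenvectors, and $C$ is not a left eigenvector. Consequently, each $a_{k,\lambda}$ with $\lambda\ne0$ is a nonconstant affine function of the coordinates of $x_{k-1}$. The same holds for
$$
\nu_k:=g_k'(0)=C(A_ix_{k-1}+b_i).
$$
Since $C\Pi_\lambda(x_k-x_i^e)=a_{k,\lambda}e^{\lambda T_k}$, we also have
$$
\mathbb C(x_{k-1},x_k)=\mathbb C\big(x_{k-1},\,e^{\lambda T_k}:\lambda\in S_i\big). \tag{6}
$$

### B. Algebraic Independence of the SASI

Let $F$ be a field and $\Gamma\subset F\cap\mathcal O$ a finitely generated additive group of rank $p$. Denote by $R(F)$ the ring of formal finite sums $\sum_{\mu\in\Gamma}f_\mu(\tau)e^{\mu\tau}$ with $f_\mu\in F[\tau]$. It is isomorphic to $F[\tau,w_1^{\pm1},\dots,w_p^{\pm1}]$, so it is a unique factorization domain of dimension $p+1$.

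A *simplex sum* is an element of $R(F)$ with exactly $n+1$ exponents, affinely independent over $\mathbb Q$, and with coefficients in $F\setminus\{0\}$. Each $g_k$ is a simplex sum.

**Lemma 1.** *A simplex sum $g$ is prime in $R(F)$. The exponents of a nonzero multiple $f$ of $g$ have affine dimension at least $n$ over $\mathbb Q$. If $f$ has at most $n+1$ exponents, then $f=\kappa(\tau)e^{\rho\tau}g$ with $\kappa\in F[\tau]$ and $\rho\in\Gamma$.*

*Proof.* Divide $g$ by one of its exponentials, so that its exponents become $0,\lambda_1,\dots,\lambda_n$. Extend the $\lambda_j$ to a basis of $\mathbb Q\Gamma$. Divide this basis by an integer $M\ge1$ such that the resulting lattice contains $\Gamma$. In the corresponding variables,
$$
g=a_0+a_1w_1^M+\dots+a_nw_n^M .
$$
The polynomial $g-a_1w_1^M$ is nonconstant and squarefree. Eisenstein's criterion in $w_1$ therefore shows that $g$ is irreducible over any coefficient field of characteristic zero. The units of both the original and the enlarged ring are monomials, so $g$ is irreducible, and hence prime, in $R(F)$.

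The Newton polytope of a product is the Minkowski sum of the polytopes of its factors. This gives the second claim. If $f$ has at most $n+1$ exponents, it is therefore a simplex sum over $F(\tau)$ and is irreducible over that field. Hence $f/g$ has a single exponent. ∎

The next lemma bounds how often a zero of a simplex sum can satisfy a further equation. Let $F_0$ contain $\Gamma$ and have transcendence degree $D$ over $\mathbb C(x_j)$ for some $j$. Given $\phi_1,\dots,\phi_l\in\mathcal O$, put
$$
F_k=F_{k-1}\big(\phi_k,\,e^{\mu\phi_k}:\mu\in\Gamma\big).
$$
Suppose that each $\phi_k$ is a zero of a simplex sum $G_k\in R(F_{k-1})$.

Call $k$ *resonant* if $\mu_1\phi_1+\dots+\mu_k\phi_k$ is constant for some $\mu_1,\dots,\mu_k\in\Gamma$ with $\mu_k\ne0$. Call $k$ *rigid* if $G_k$ divides every $f\in R(F_{k-1})$ with $f(\phi_k)=0$.

**Lemma 2.** *At most $D$ indices are neither resonant nor rigid.*

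*Proof.* Let $W_k\subset\mathcal O/\mathbb C$ be the rational span of $\Gamma\phi_1,\dots,\Gamma\phi_k$. Put $\alpha_k=\dim(W_k/W_{k-1})$ and $\beta_k=\operatorname{trdeg}(F_k/F_{k-1})$. Applying (2) to a basis of $W_l$ chosen among the products $\mu\phi_k$ gives
$$
\sum_k(\alpha_k-\beta_k)\le D. \tag{7}
$$

If $k$ is resonant, then $\phi_k\in F_{k-1}$. Choose $\alpha_k$ products $\mu\phi_k$ that form a basis of $W_k/W_{k-1}$. Every $e^{\mu\phi_k}$ is algebraic over the field generated by $F_{k-1}$ and their exponentials. Thus $\beta_k\le\alpha_k$.

If $k$ is not resonant, then $\alpha_k=p$. The kernel $\mathfrak p$ of evaluation at $\phi_k$ is a prime ideal containing the prime ideal $(G_k)$, and $F_k$ is the fraction field of $R(F_{k-1})/\mathfrak p$. Hence $\beta_k=p$ if $\mathfrak p=(G_k)$, and $\beta_k\le p-1$ otherwise.

Every term in (7) is therefore nonnegative, and each index that is neither resonant nor rigid contributes at least one. ∎

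**Lemma 3.** *Under Assumptions 1 and 2, the functions $T_1,\dots,T_K$ and the coordinates of $x_0,\dots,x_K$ are algebraically independent over $\mathbb C$.*

*Proof.* We use the following observation twice.

> $(*)$ Suppose that $F$ contains the coordinates of $x_{k-1}$, and that $g_k$ divides every element of $R(F)$ vanishing at $T_k$. Then $T_k$ and the coordinates of $x_k$ are algebraically independent over $F$.

Indeed, a polynomial relation among $T_k$ and $n-1$ of the functions $e^{\lambda T_k}$, $\lambda\neq0$, would be a multiple of $g_k$ whose exponents have dimension at most $n-1$. Lemma 1 excludes this, and $(*)$ follows from (6).

*Step 1: No dwell time is constant.* Suppose that $T_k\equiv T$, and put $i=i_k$. Then $Ce^{A_iT}$ vanishes on $\ker C$, so $Ce^{A_iT}=\kappa C$ for a real $\kappa$. It follows that $e^{\lambda T}=\kappa$ for every eigenvalue $\lambda$, and that
$$
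h_k-y_i^e=\kappa(h_{k-1}-y_i^e),\qquad \dot y(t_k^-)=\kappa\,\dot y(t_{k-1}^+).
$$
If $h_k=h_{k-1}$, then $\kappa=1$. All eigenvalues then lie in $(2\pi\mathrm i/T)\mathbb Z$, contrary to Assumption 2(a).

For a passage, the two derivatives have the same sign, so $\kappa=e^{\gamma T}$ with $\gamma$ real. All eigenvalues lie in $\gamma+(2\pi\mathrm i/T)\mathbb Z$, and they include a nonreal conjugate pair. By Assumption 2(a), the mean $\gamma$ of this pair is not an eigenvalue. Thus $e^{-\gamma\tau}(y(t_{k-1}+\tau)-y_i^e)$ has mean zero on $[0,T]$ and changes sign. This places $y_i^e$ between $h_{k-1}$ and $h_k$, which gives the contradiction $\kappa<0$.

*Step 2: The functions $1,T_1,\dots,T_K$ are linearly independent.* They are real, so it suffices to exclude real relations. Take a relation supported on a shortest block of consecutive intervals, and renumber this block as $1,\dots,l$. By Step 1, $l\ge2$, and
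$$
T_l=c_1T_1+P,\qquad P=c_0+\sum_{j=2}^{l-1}c_jT_j,\qquad c_1\ne0 .
$$
By minimality, $1,T_1,\dots,T_{l-1}$ are linearly independent.

Let $\Gamma\subset\mathbb C$ be generated by all eigenvalues $\lambda$ and all products $c_j\lambda$. Apply Lemma 2 with $F_0=\mathbb C(x_1)$ and $D=0$ to the sequence $T_2,\dots,T_{l-1},T_1$. Use the simplex sums $g_2,\dots,g_{l-1}$ and, for $T_1$, the backward sum
$$
\check g(\tau)=y(t_1-\tau)-h_0 .
$$
Its exponent set is $-S_{i_1}$ and its coefficients lie in $\mathbb C(x_1)$. No index is resonant, so all are rigid.

The sum
$$
f(\tau)=\sum_{\lambda\in S_{i_l}}a_{l,\lambda}e^{\lambda P}e^{c_1\lambda\tau}
$$
has coefficients in the field built before $T_1$ is adjoined, and $f(T_1)=g_l(T_l)=0$. By Lemma 1, $f=\kappa e^{\rho\tau}\check g$. In particular, $c_1S_{i_l}=\rho-S_{i_1}$. For $l=2$, this contradicts Assumption 2(c).

Let $l\ge3$. Ratios of coefficients of $f$ are ratios of coefficients of $\check g$, and $a_{l,0}$ is a nonzero constant. Hence
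$$
a_{l,\lambda}e^{\lambda P}\in\mathbb C(x_1)\qquad(\lambda\in S_{i_l}). \tag{8}
$$
Let $F$ be the field built before $T_{l-1}$ is adjoined, and write $c=c_{l-1}$ and $S=S_{i_{l-1}}$. By (8),
$$
a_{l,\lambda}=\beta_\lambda e^{-c\lambda T_{l-1}},\qquad \beta_\lambda\in F\setminus\{0\}.
$$
Since $a_{l,\lambda}$ is affine in $x_{l-1}$, it also equals $\psi_\lambda(T_{l-1})$ for a sum $\psi_\lambda$ with exponents in $S$ and coefficients in $F$. By rigidity, $g_{l-1}$ divides $\psi_\lambda-\beta_\lambda e^{-c\lambda\tau}$.

Suppose that $-c\lambda\notin S$. Subtract an $F$-multiple of $g_{l-1}$ to remove the exponent $0$. The result is a nonzero multiple of $g_{l-1}$ with exponents in $(S\setminus\{0\})\cup\{-c\lambda\}$. By Lemma 1, this set is a translate of $S$ by a nonzero number. It shares $n\ge2$ points with $S$, which is impossible for an affinely independent set.

Therefore $-cS_{i_l}\subset S$, and Assumption 2(c) forces $c=0$. All $a_{l,\lambda}$ then belong to $F$, and so do the coordinates of $x_{l-1}$. This contradicts $(*)$.

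*Step 3: Algebraic independence.* Apply Lemma 2 to $T_1,\dots,T_K$ with $F_0=\mathbb C(x_0)$ and with $\Gamma$ generated by the eigenvalues. By Step 2, no index is resonant. Since $D=0$, all are rigid. Applying $(*)$ for $k=1,\dots,K$ proves the lemma. ∎

*Remark 1.* In [1], the SASI are treated as unrelated unknowns as a matter of design. Lemma 3 shows that, under our assumptions, they are algebraically unrelated within their hyperplanes, although $x_0$ determines all of them. This independence replaces the freedom to choose experiments in [7].

### C. Adaptive Observer

Let $Q$ be a known compact set containing $q^*$. For $t\in[t_k,t_{k+1})$, define
$$
\hat q_k=(\hat\theta_1,\dots,\hat\theta_s,\hat\xi)\in\operatorname*{arg\,min}_{q\in Q}\|H_k(q)\|,\qquad \hat x(t)=z(t;\hat q_k). \tag{9}
$$

We need one fact about a single interval.

**Lemma 4.** *Let Assumptions 1 and 2 hold, let $i=i_k$, and suppose that all $a_{k,\lambda}$ are nonzero. If $\dot d=A_id+\Psi(y)\delta$ and $Cd\equiv0$ on interval $k$ for a constant vector $\delta$, then $\delta=0$ and $d\equiv0$ there.*

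*Proof.* By (5) and variation of constants, $Cd(t_{k-1}+\tau)$ is an exponential polynomial with exponents in $S_i$. Its coefficient at exponent $0$ is $-CA_i^{-1}\Psi(y_i^e)\delta$. For $\lambda\ne0$, the coefficient of $\tau e^{\lambda\tau}$ is $a_{k,\lambda}C\Pi_\lambda\Psi_1\delta$.

Hence $\Psi_1\delta=0$. Now $\ddot d=A_i\dot d$ and $C\dot d\equiv0$, so observability gives $\dot d=0$. Thus $Ad+\Psi_0\delta=0$, and Assumption 1 applies. ∎

**Theorem 1.** *Consider (1) with $s\ge3$ and $\omega=0$ under Assumptions 1 and 2. There is a Lebesgue null set $Z\subset\mathbb R^n$ with the following property. Suppose that $x(0)\notin Z$, the trajectory is transversal, and every mode has at least*
$$
N=4m+2n-1
$$
*proper visits among intervals $1,\dots,K$. Then $q^*$ is the only solution of (4) in $\mathbb R^{sm+n}$. Consequently, for every measurement noise, the observer (9) satisfies*
$$
\hat x(t)=x(t),\qquad \hat\theta_i(t)=\theta_i^*\quad(i=1,\dots,s),\qquad t\ge t_K .
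$$

*Proof.* *Step 1: Reduction to an analytic family.* It suffices to show that the points $x_0\in U$ admitting a second solution form a null set. Countably many mode sequences and balls cover all cases, and the backward flow of a mode sweeps a null subset of a hyperplane into a null subset of $\mathbb R^n$.

The set of pairs $(x_0,q)$ with $H_K(q)=0$ and $q\ne q^*$ is semianalytic. It is therefore a countable union of analytic submanifolds [16]. If its projection to $U$ is not null, Sard's theorem gives a point where one of these manifolds projects submersively. After shrinking $U$, we obtain an analytic solution $q(x_0)\ne q^*(x_0)$ of (4).

Shrink $U$ again so that the matrices
$$
M_i=\begin{bmatrix}A+\Psi_1\theta_iC&Bu+\Psi_0\theta_i\\0&0\end{bmatrix}
$$
have analytic eigenvalues of constant multiplicity. Let $r$ be the number of modes with $\theta_i\not\equiv\theta_i^*$. Let $L$ be the field generated by the entries of all $\theta_i$ and the eigenvalues of all $M_i$. Then $\operatorname{trdeg}_{\mathbb C}L\le rm$.

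*Step 2: Good indices.* Apply Lemma 2 to $T_1,\dots,T_K$ and $g_1,\dots,g_K$. Take $F_0=L(x_0,\xi)$, and let $\Gamma$ be generated by the eigenvalues of all $A_i$ and $M_i$. Since $C\xi=h_0$, we have $D\le rm+n-1$.

Call $k$ *free* if $T_k$ and the coordinates of $x_{k-1}$ are algebraically independent over $L(x_{j-1},T_j:j<k)$. By Lemma 3, these $nK$ functions together have transcendence degree at least $nK-rm$ over $L$. Hence at most $rm$ indices are not free.

A free index is not resonant, because resonance implies $T_k\in L(T_1,\dots,T_{k-1})$. Call $k$ *good* if it is free and rigid. Then
$$
\#\{k:\ k\text{ is not good}\}\le 2rm+n-1. \tag{10}
$$

The entries of $e^{M_i\tau}$ belong to $R(L)$. By induction on $k$,
$$
f_k(\tau):=Cz(t_{k-1}+\tau;q)-h_k
$$
belongs to $R(F_{k-1})$. It vanishes at $T_k$ and has at most $n+1$ exponents.

Let $k$ be good and $f_k\ne0$. By Lemma 1, $f_k$ has exactly $n+1$ exponents, so $M_{i_k}$ has simple spectrum. Thus $f_k$ contains no powers of $\tau$, and $0$ is one of its exponents. The coefficient at $0$ is the candidate equilibrium output minus $h_k$, which lies in $L$. Lemma 1 now gives
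$$
f_k=\kappa e^{\rho\tau}g_k,\qquad \kappa\in F_{k-1},\qquad -\rho\in S_{i_k},\qquad \zeta:=\kappa a_{k,-\rho}\in L. \tag{11}
$$

*Step 3: Good proper visits determine their mode.* First let $k$ be a good passage. Then $f_k(0)=g_k(0)=h_{k-1}-h_k\ne0$, so (11) holds with $\kappa=1$. For $\rho\ne0$, freeness makes $a_{k,-\rho}$ transcendental over $L$. Hence $\rho=0$ and $f_k=g_k$.

The difference $d=z-x$ then satisfies the equations of Lemma 4 with $\delta=\theta_{i_k}-\theta_{i_k}^*$. The lemma applies on a dense subset of $U$, and continuity gives
$$
\theta_{i_k}\equiv\theta_{i_k}^*,\qquad z\equiv x\ \text{ on interval }k. \tag{12}
$$

Next let $k$ be a good index that is not a passage but follows a good passage. Then $z(t_{k-1})=x_{k-1}$ and $g_k(0)=0$. Moreover,
$$
f_k'(0)=\nu_k+\chi,\qquad \chi=C\Psi(h_k)(\theta_{i_k}-\theta_{i_k}^*)\in L .
$$
Since $\nu_k\notin L$, we have $f_k\neq0$. Differentiating (11) at $\tau=0$ gives $\kappa\nu_k=\nu_k+\chi$, and therefore
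$$
(\nu_k+\chi)\,a_{k,-\rho}=\zeta\,\nu_k .
$$
By freeness, this is a polynomial identity over $L$ in the coordinates of $x_{k-1}$. Comparing degrees gives $\rho=0$. Comparing linear parts then gives $\zeta=a_{k,0}$, so $\kappa=1$. Again $f_k=g_k$, and (12) follows.

*Step 4: Counting.* An index $j$ that is not good can obstruct Step 3 only for the visits $j$ and $j+1$. By (10), conclusion (12) fails for at most $4rm+2n-2$ proper visits.

It fails for every proper visit to the $r$ modes with $\theta_i\not\equiv\theta_i^*$. Hence
$$
r(4m+2n-1)\le 4rm+2n-2,
$$
which forces $r=0$. Since $N>2n-2$, conclusion (12) holds on some interval. Solving (3) backward gives $\xi=x_0$. This contradicts $q\ne q^*$ and proves uniqueness.

Finally, $H_k(q^*)=0$ for every $k$. For $k\ge K$, each minimizer in (9) is therefore a zero of $H_K$ and equals $q^*$. ∎

*Remark 2.* The excitation assumptions of [1] imply that every mode is activated infinitely often. They therefore imply the visit condition of Theorem 1 for some $K$. This condition can be checked online by counting.

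*Remark 3.* At least $sm+n-1$ dwell times are generically necessary. The map $(\theta_1,\dots,\theta_s,x_0)\mapsto(T_1,\dots,T_K)$ is analytic and has locally constant rank almost everywhere. For $K<sm+n-1$, its fibers through such points have positive dimension. Any $v_0>0$ hides the output difference between nearby points of a fiber up to time $t_K$. A trajectory that sweeps directly back and forth needs $O(s(m+n))$ dwell times in Theorem 1, which is the optimal order when $n=O(m)$.

### D. Robustness Analysis

We now allow a disturbance, and errors of size at most $\epsilon$ in the recorded instants. Let $\Phi$ be the transition matrix of $A_{\sigma(t)}$.

**Theorem 2.** *The null set $Z$ can be chosen so that the following holds. Fix a nominal trajectory and an index $K$ as in Theorem 1, and start the disturbed plant from the same initial state.*

1. *There are $\mu,\epsilon_0>0$ such that, if $\omega_0+\epsilon\le\epsilon_0$, every minimizer computed from the recorded instants satisfies*
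$$
\|\hat q_K-q^*\|\le\mu(\omega_0+\epsilon). \tag{13}
$$

2. *Suppose also that $\epsilon=0$ and that, for fixed constants $X,\bar T,l,\alpha>0$, the disturbed trajectory is transversal and satisfies $\|x\|\le X$, $T_k\le\bar T$, and*
$$
\sum_{j=k-l}^k\Phi(t_j,t_k)^TC^TC\,\Phi(t_j,t_k)\succeq\alpha I\qquad(k\ge l). \tag{14}
$$
*Freeze the parameter estimate at $t_K$. From then on, at each $t_k$, fit only the model state to the last $l+1$ timing equations by least squares. Then there is $\mu'>0$ such that, for sufficiently small $\omega_0$,*
$$
\|\hat x(t)-x(t)\|\le\mu'\omega_0,\qquad t\ge t_{\max\{K,l\}} .
$$

*None of the constants depends on $v_0$.*

Appendix A contains the proof.

*Remark 4.* In contrast to [1, Theorem 2], these bounds have no noise term. Their constants depend on the nominal trajectory and on $Q$, and may be large. The minimization in (9) is nonconvex, and we make no claim about its computational cost.

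### E. Lower Bounds

Call a parameter or state error $e$ *unavoidable* if two admissible plants produce the same signals $\sigma$ and $\bar y$ for all time while their parameters or states differ by at least $2e$. Every observer, even a noncausal one, then errs by at least $e$ on one of them.

We use the structure of the example in [1]: $Bu=0$, $\Psi(y)=E[y,\ 1]$ with $E\in\mathbb R^n$, and $\theta_i=[\theta_{1i},\theta_{2i}]^T$. Assumption 1 makes $\begin{bmatrix}A&E\\C&0\end{bmatrix}$ invertible. Hence there are unique $d$ and $\eta$ with
$$
Ad=\eta E,\qquad Cd=1. \tag{15}
$$

**Theorem 3.** *For plants of this form satisfying Assumption 1, the following hold.*

1. *If the observer does not know the threshold values, the parameter error $v_0\max_i|\eta+\theta_{1i}^*|$ and the state error $v_0\|d\|$ are unavoidable.*
2. *The parameter error $\omega_0/\|E\|$ is unavoidable even when the thresholds are known.*

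*In each of the following cases the thresholds are known and $\omega=0$. Nevertheless, a parameter error $cv_0$ is unavoidable for some $c>0$ and all small $v_0$.*

3. *There are two modes, Assumption 2 holds, and the output is bounded.*
4. *The initial state lies on an attracting periodic orbit through all modes of a certain plant with $n=2$ and $s=3$ that satisfies Assumption 2.*
5. *The initial state is any sufficiently large state of a certain plant with $n=2$ and $s=3$ that violates Assumption 2. These trajectories visit every mode infinitely often.*

Appendix B contains the proof.

*Remark 5.* Items 1 and 2 show that the order $v_0+\omega_0$ in [1] is optimal when $\sigma$ is treated as an external signal. In item 4, Theorem 1 applies to almost every initial state near the periodic orbit. Almost every nearby trajectory thus identifies the plant exactly, while the orbit to which it converges does not.

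## IV. Numerical Example

We verify the assumptions for the oscillator of [1] by direct calculation. Its data are
$$
A=\begin{bmatrix}-10&10&0\\1&-1&1\\0&-16&-0.0385\end{bmatrix},\qquad E=\begin{bmatrix}-10\\0\\0\end{bmatrix},\qquad C=[1,\ 0,\ 0],
$$
with thresholds $\pm1$. The inner parameter is $[-1.1429,\ 0]^T$. The outer parameters are $[-0.7143,\ \mp0.4286]^T$ for $\pm y>1$.

The pair $(C,A)$ is observable. If $Cd=0$ and $Ad$ is a multiple of $E$, the last two rows of $A$ force $d=0$. Thus Assumption 1 holds.

The characteristic polynomials are
$$
\begin{aligned}
p_{\rm in}(\lambda)&=\lambda^3-0.3905\lambda^2+4.5544835\lambda-23.3040165,\\
p_{\rm out}(\lambda)&=\lambda^3+3.8955\lambda^2+9.0054945\lambda+45.4369945 .
\end{aligned}
$$
Both have positive derivative on $\mathbb R$. Each therefore has one real root $\gamma$ and a nonreal pair $\lambda,\bar\lambda$. Evaluation gives
$$
p_{\rm in}(2.4390)<0<p_{\rm in}(2.4395),\qquad p_{\rm out}(-4.2755)<0<p_{\rm out}(-4.2750).
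$$
Since $2000A_i$ is an integer matrix, a rational eigenvalue would be a multiple of $0.0005$. Hence $\gamma$ is irrational in both cases.

In a rational relation $c_1\gamma+c_2\lambda+c_3\bar\lambda=0$, the imaginary part gives $c_2=c_3$. Then $(c_1-c_2)\gamma+c_2\operatorname{tr}A_i=0$. The trace is rational and nonzero, so all coefficients vanish. This proves Assumption 2(a).

The equilibrium outputs are $0$ and approximately $\pm1.513$, which gives (b). A map $w\mapsto cw+\rho$ with real $c$ between the two sets $S_i$ would send real points to real points and preserve $|\operatorname{Im}\lambda/\gamma|$. This ratio is approximately $1.20$ for the inner mode and $0.76$ for the outer modes, which gives (c).

The vector field is continuous and globally Lipschitz. It is tangent to the threshold planes only along two lines, whose orbits form a null set. Almost every trajectory is therefore transversal, and Theorem 1 applies with $N=13$.

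**Corollary 1.** *For almost every initial state of this undisturbed oscillator, the switching instants determine the state and all six parameters once the trajectory has completed 13 round trips between the outer modes.*

For comparison, (15) gives $\eta=16/16.0385$ and $d=[1,\ 1-\eta,\ -\eta]^T$. By Theorem 3, every observer that does not use the threshold values has worst-case parameter error at least $0.283\,v_0$ and worst-case state error at least $1.41\,v_0$.

Repeated activation of all three modes is reported by simulation in [1] and is not proved here. We also do not decide whether the particular initial state simulated there belongs to $Z$.

## V. Conclusion

For identifiable nonresonant plants with at least two known output thresholds, the switching signal determines almost every undisturbed transversal trajectory that makes enough round trips, together with all parameters. The measurement noise then has no effect on the achievable accuracy. The lower bounds show that the knowledge of the thresholds, the third mode, the exceptional set, and the nonresonance assumption cannot simply be dropped. It remains open whether only countably many such orbits are exceptional for $n\ge3$, and whether a recursive observer of fixed order can achieve the same accuracy.

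## Appendix A: Proof of Theorem 2

We first show that $DH_K(q^*)$ is injective for almost every $x_0\in U$. Otherwise, analyticity gives an analytic, nowhere zero kernel vector $(\delta_1,\dots,\delta_s,d_0)$ on a smaller ball. The corresponding variation of (3) satisfies
$$
\dot d=A_{\sigma(t)}d+\Psi(y)\delta_{\sigma(t)},\qquad d(t_0)=d_0,\qquad Cd(t_k)=0\quad(0\le k\le K).
$$
Let $r$ be the number of modes with $\delta_i\not\equiv0$. Put $L=\mathbb C(\delta_1,\dots,\delta_s)$ and $F_0=L(x_0,d_0)$, and let $\Gamma$ be generated by the eigenvalues of the $A_i$. Define good indices as in the proof of Theorem 1. The same argument gives (10).

Put $f_k(\tau)=Cd(t_{k-1}+\tau)\in R(F_{k-1})$. As computed in Lemma 4, its exponents lie in $S_{i_k}$ and its coefficient at exponent $0$ lies in $L$. For a good index, Lemma 1 gives $f_k=\kappa(\tau)e^{\rho\tau}g_k$, possibly with $\kappa=0$. Comparing exponents allows us to take $\rho=0$. Comparing coefficients at $0$ then gives $\kappa\in L$.

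For a good passage, $f_k(0)=0\ne g_k(0)$, so $\kappa=0$. Lemma 4 yields $\delta_{i_k}\equiv0$ and $d\equiv0$ on that interval.

If a good index $k$ follows a good passage, then $d(t_{k-1})=0$, and
$$
\kappa\nu_k=f_k'(0)=C\Psi(h_{k-1})\delta_{i_k}\in L .
$$
Since $\nu_k\notin L$, again $\kappa=0$, with the same conclusion. The count in Step 4 of Theorem 1 now gives $r=0$ and $d_0=0$, a contradiction. We add to $Z$ the null set of initial states at which injectivity fails.

Let $\mathbf t^*$ be the vector of nominal instants, and write $H(q,\mathbf t)$ for the map in (4) computed with instants $\mathbf t$. Uniqueness, injectivity, and compactness of $Q$ give $c_1>0$ such that
$$
\|H(q,\mathbf t^*)\|\ge c_1\|q-q^*\|\qquad(q\in Q).
$$
By Gronwall's inequality and transversality, applied successively at the finitely many crossings, a small disturbance preserves the mode sequence and moves each instant by $O(\omega_0)$. The recorded vector $\hat{\mathbf t}$ therefore differs from $\mathbf t^*$ by $O(\omega_0+\epsilon)$. Since $H$ is smooth, there is $c_2$ with
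$$
\|H(q,\hat{\mathbf t})-H(q,\mathbf t^*)\|\le c_2(\omega_0+\epsilon)\qquad(q\in Q).
$$
Minimality of $\hat q_K$ gives
$$
c_1\|\hat q_K-q^*\|\le\|H(q^*,\hat{\mathbf t})\|+c_2(\omega_0+\epsilon)\le2c_2(\omega_0+\epsilon),
$$
which is (13).

For item 2, consider the window $[t_{k-l},t_{k+1}]$, whose length is at most $(l+1)\bar T$. By (13) and Gronwall's inequality, the model solution through the true state $x(t_k)$ stays within $O(\omega_0)$ of $x$, uniformly in $k$. Its timing residual is thus $O(\omega_0)$.

For small $\omega_0$, the model's Gramian in (14) is at least $\alpha I/2$. The least-squares state therefore differs from $x(t_k)$ by $O(\omega_0)$. Propagating it over $[t_k,t_{k+1})$ proves the claim. ∎

## Appendix B: Proof of Theorem 3

By (15), $A_id=(\eta+\theta_{1i}^*)E$. For real $\alpha$ and $\beta$, the signal $x'=\alpha x+\beta d$ therefore solves the undisturbed plant equation with the same $\sigma$ and with
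$$
y'=\alpha y+\beta,\qquad \theta_{1i}'=\theta_{1i}^*,\qquad \theta_{2i}'=\alpha\theta_{2i}^*-\beta(\eta+\theta_{1i}^*). \tag{16}
$$

*Item 1.* Take $\alpha=1$ and $\beta=\pm v_0$, shift the thresholds by $\beta$, and use the noise $v=-\beta$. Both plants produce the same data.

*Item 2.* Replace each $\theta_{2i}^*$ by $\theta_{2i}^*\pm\omega_0/\|E\|$ and take $\omega=\mp\omega_0E/\|E\|$. The trajectory is unchanged.

*Item 3.* Let $|y-\ell_1|\le Y$ and $v_0<Y$. In (16), take $\alpha=1\pm v_0/Y$ and $\beta=(1-\alpha)\ell_1$. The switching rule is preserved and $|y'-y|\le v_0$. Since $\theta_{2i}^*=-(\eta+\theta_{1i}^*)y_i^e$,
$$
\theta_{2i}'-\theta_{2i}^*=\pm\frac{v_0}{Y}(\eta+\theta_{1i}^*)(\ell_1-y_i^e).
$$
This is nonzero because $A_i$ is invertible and Assumption 2(b) holds.

For items 4 and 5, it suffices to find a smooth unit-speed curve $\theta(\varsigma)$ through $\theta^*$ whose plants have smoothly varying periodic solutions with the same switching signal. By periodicity, their outputs differ from $y$ by at most $c'|\varsigma|$ for all time, for some $c'>0$. The two plants with $\varsigma=\pm v_0/c'$ can then both produce $\bar y=y$.

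*Item 4.* Take thresholds $\pm1$ and
$$
A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad E=\begin{bmatrix}1\\1\end{bmatrix},\qquad C=[1,\ 0],
$$
with $\theta_1=\varepsilon[-1,-3]^T$, $\theta_2=\varepsilon[2,0]^T$, and $\theta_3=\varepsilon[-1,3]^T$. Assumption 1 holds. In polar coordinates, the return map at radius $\varrho>1$ is analytic and equals $\varrho+\varepsilon\varrho\, G(\varrho)+O(\varepsilon^2)$, where
$$
G(\varrho)=\int_0^{2\pi}\cos^2\varphi\left(3\min\Big\{1,\frac1{\varrho|\cos\varphi|}\Big\}-1\right)d\varphi .
$$
On $(1,\infty)$, the function $G$ has negative derivative and decreases from $2\pi$ to $-\pi$. For small $\varepsilon>0$, the implicit function theorem gives a hyperbolic attracting cycle with four transversal crossings per period.

The characteristic polynomials are $\lambda^2-\theta_{1i}\lambda+1-\theta_{1i}$. Their roots are nonreal with nonzero real part, which gives Assumption 2(a). The equilibrium outputs are $O(\varepsilon)$, which gives (b). The ratio $|\operatorname{Re}\lambda/\operatorname{Im}\lambda|$ is $\varepsilon+O(\varepsilon^2)$ in the inner mode and $\varepsilon/2+O(\varepsilon^2)$ in the outer modes, which gives (c).

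These properties and the cycle persist on an open set of parameters in $\mathbb R^6$. The four dwell times define an analytic map from this set to $\mathbb R^4$. Choose $\theta^*$ where its rank is maximal. The fiber through $\theta^*$ is locally a manifold of dimension at least two, and it contains the required curve.

*Item 5.* Take $\ddot y=\theta_{1i}y+\theta_{2i}$ with thresholds $\pm1$ and all $\theta_{1i}<0$. Assumption 1 holds and Assumption 2(a) fails. By conservation of energy, every sufficiently large orbit is periodic and crosses both thresholds transversally.

Write $\theta_{13}=-\Omega^2$. An orbit entering mode 3 with velocity $\nu>0$ leaves it with velocity $-\nu$ after the time $T$ determined by
$$
\theta_{23}=\Omega^2-\nu\Omega\cot(\Omega T/2),\qquad 0<\Omega T<2\pi .
$$
Varying $\Omega$ with $\nu$ and $T$ fixed gives the required curve. ∎
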